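\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[text={5.8in,8.6in},centering]{geometry}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of pointwise posterior contraction\\ for a decreasing density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a bounded decreasing density on $[0,\infty)$ be estimated from $n$ observations, with a Dirichlet process mixture of uniform densities as prior. Jongbloed, van der Meulen and Pang obtained the pointwise contraction rate $n^{-2/9}$, up to a logarithmic factor, in a theorem that includes the point zero. We give a short proof of their theorem that needs no tests, entropy bounds or Kullback--Leibler neighbourhoods. Reweighting three pieces of the mixing measure cannot greatly increase the likelihood of a posterior draw, whereas it does greatly increase the likelihood of a density that is wrong at one point. As a by-product we obtain the rate $(\log n/n)^{1/3}$ at positive points, and also at zero if the base density vanishes polynomially there.
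\end{abstract}

\noindent\emph{MSC:} Primary 62G07; secondary 62G20.\\
\emph{Keywords:} Dirichlet process, monotone density, contraction rate.

\section{Introduction}

\subsection{Setting}
Let $X_1,\dots,X_n$ be independent observations with a bounded decreasing density $f_0$ on $[0,\infty)$. Such data arise when one records the time until the next event of a stationary renewal process. The distribution function of the time between events is then $1-f_0(x)/f_0(0)$. To recover it at $x$, one has to estimate the density both at $x$ and at the boundary point zero.

\subsection{Literature overview}
The maximum likelihood estimator of \citet{Grenander} is inconsistent at zero \citep{WS}. Bayesian estimators can be based on the mixture representation
\begin{equation}\label{eq:mix}
f_G(x)=\int_{[x,\infty)}\theta^{-1}\dd G(\theta),
\end{equation}
where $G$ is a probability measure on $(0,\infty)$. With a Dirichlet process prior on $G$, \citet{Salomond} derived contraction rates in $L_1$, and the pointwise rate $(\log n/n)^{2/9}$ for $x>0$. \citet*{JMP}, referred to as JMP below, found a gap in his treatment of $x=0$. Their Theorem~2.3 gives the rate $n^{-2/9}(\log n)^\beta$ for $x\ge0$, within a class $\mathcal F_n$ of densities that are not too steep near zero.

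The proof in JMP has three ingredients. The first is a lower bound on the marginal likelihood, which requires a discrete approximation of $f_0$ and the prior mass of a truncated Kullback--Leibler neighbourhood. The second is Salomond's $L_1$ theorem, which also requires a sieve and entropy bounds. The third is a family of tests with exponentially small errors. We know of no other route to a pointwise rate for this prior. The later results of \citet{Martin} and \citet{CG} concern an empirical prior and a projected posterior, respectively.

\subsection{Approach}
We compare the likelihood of a density $f$ with that of a small modification of $f$. If $f(x)$ is too small, we move part of the jumps of $f$ from the left of $x$ to the right. If it is too large, we move them the other way. Either move increases the likelihood substantially, and either is a reweighting of $G$ on three sets. Under the prior the three weights are Dirichlet distributed, and a moment computation shows that in a posterior draw they are already nearly optimal.

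That computation is the one used for universal portfolios by \citet{CO}. The gain in likelihood is expressed through the process $\FF_n(t)-bt$, with $\FF_n$ the empirical distribution function, which \citet{Groeneboom} used to study the maximum likelihood estimator. The general idea of avoiding tests by mapping bad parameters to more likely ones appears, for discrete priors, in Theorem~4.1 of \citet{HRS}.

\subsection{Contributions}
Our main contribution is a proof of the theorem of JMP that dispenses with all three of its ingredients. It rests on two textbook facts: the self-similarity of the Dirichlet process and the $\sqrt n$-consistency of $\FF_n$. The same argument improves the rate to $(\log n/n)^{1/3}$ for $x>0$, a problem raised after Theorem~5 in \citet{Salomond}. With one more lemma, it gives this rate at zero for polynomial base densities, without the restriction to $\mathcal F_n$.

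\subsection{Outline}
Section~\ref{sec:main} starts with the theorem and its complete proof. Sections~\ref{sec:cond} and~\ref{sec:fast} treat the prior conditioned on $\mathcal F_n$ and the faster rates. The appendices contain a lemma for these two subsections and an example concerning the assumption on the base measure.

\subsection{Frequently used notation}
Probability and expectation under $f_0$ are written $\PP_0$ and $\EE_0$, and $F_0$ is the distribution function of $f_0$. The law of $G\sim DP(G_0,\alpha)$, and also that of $f=f_G$, is denoted by $\Pi$. With $X^n=(X_1,\dots,X_n)$ and $L(f)=\prod_{i=1}^nf(X_i)$, the posterior is
\[
\Pi(B\mid X^n)=\int_BL(f)\dd\Pi\Big/\int L(f)\dd\Pi .
\]
``With high probability'' means with $\PP_0$-probability tending to one. The posterior \emph{concentrates on} $B_n$ if $\EE_0\Pi(B_n\mid X^n)\to1$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

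\section{Pointwise posterior contraction rates}\label{sec:main}

We work under the assumptions of JMP.

\begin{ass}\label{ass:base}
The base measure $G_0$ has a strictly positive density $g_0$ on $(0,\infty)$. For some positive $\theta_0,\underline k,\underline a,\overline a$,
\begin{equation}\label{eq:base}
\underline k\,e^{-\underline a/\theta}\le g_0(\theta)\le\theta^{\overline a},\qquad 0<\theta<\theta_0 .
\end{equation}
\end{ass}

Here ``strictly positive'' means bounded away from zero on compact subsets of $(0,\infty)$, as every positive continuous density is. JMP use the term in this sense when they bound the $G_0$-mass of short intervals in their Appendix~A. Under pointwise positivity alone the theorem would be false; see Appendix~\ref{app:pos}.

\begin{ass}\label{ass:f0}
The density $f_0$ is bounded and decreasing, and has a bounded derivative on some interval $[0,x_0]$. For some $\lambda,\tau>0$ it satisfies $f_0(t)\le e^{-\lambda t^\tau}$ for all large $t$.
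\end{ass}

Fix $\beta>0$ and sequences $\xi_n\asymp n^{-2/9}$ and $M_n\asymp(\log n)^\beta$. Put $\eta_n=n^{-2/9}(\log n)^\beta$ and
\[
\mathcal F_n=\{f\colon f(0)-f(t)\le M_nt\text{ for all }t\in[0,\xi_n]\}.
\]
JMP state the following theorem for $\beta>1/3$ and $f_0'(x)<0$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:base} and~\ref{ass:f0} hold, and let $f_0$ be differentiable at $x\ge0$. Then for some $C>0$,
\[
\EE_0\Pi\bigl(f\in\mathcal F_n\colon|f(x)-f_0(x)|>C\eta_n\mid X^n\bigr)\to0\qquad(n\to\infty).
\]
\end{thm}

The proof uses two lemmas, in both of which the observations are fixed positive numbers. Consider a partition of the half line into Borel sets $A_1,A_2,A_3$ with $a_j=\alpha G_0(A_j)>0$, and put $G_j=G(\cdot\mid A_j)$. Self-similarity of the Dirichlet process says that the vector $W=(G(A_j))_j$ has the Dirichlet$(a_1,a_2,a_3)$ distribution, and that $W,G_1,G_2,G_3$ are independent. The same holds for any finite number of sets \citep[Section~4.1]{GV}. Define
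\[
L^*(f)=\max_p L(p_1f_{G_1}+p_2f_{G_2}+p_3f_{G_3}),
\]
where $p$ ranges over probability vectors. The choice $p=W$ gives $L(f)$.

\begin{lem}\label{lem:weights}
If $G_0(A_j)\ge\gamma>0$ for $j=1,2,3$, then for all $t$,
\[
\Pi\bigl(L^*(f)\ge e^tL(f)\mid X^n\bigr)\le c_\alpha n^{\alpha+3}\gamma^{-3}e^{-t},
\qquad\text{where }c_\alpha=e^\alpha(1+1/\alpha)^3 .
\]
\end{lem}

\begin{proof}
Given $G_1,G_2,G_3$, the likelihood $L(\sum_jp_jf_{G_j})$ is a nonnegative combination of monomials $p^m=p_1^{m_1}p_2^{m_2}p_3^{m_3}$ of degree $n$. Write $(a)_k=a(a+1)\cdots(a+k-1)$. The multinomial theorem and the formula for Dirichlet moments give
\[
p^m\le\frac{m_1!\,m_2!\,m_3!}{n!},\qquad
\int W^m\dd\Pi=\frac{(a_1)_{m_1}(a_2)_{m_2}(a_3)_{m_3}}{(\alpha)_n}.
\]
Since $k!/(a)_k\le\max(1,k/a)$ and $(\alpha)_n/n!\le\prod_{i\le n}(1+\alpha/i)\le(en)^\alpha$, the first quantity is at most $c_\alpha n^{\alpha+3}\gamma^{-3}$ times the second. Summing over monomials and integrating out the $G_j$, we get
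\[
\int L^*(f)\dd\Pi\le c_\alpha n^{\alpha+3}\gamma^{-3}\int L(f)\dd\Pi .
\]
This bounds the posterior mean of $L^*(f)/L(f)$. Now apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:move}
Let $x\ge0$, $h>0$ and $0<\eta\le1$. Suppose that every interval of length $h$ in $[x-3h,x+3h]\cap[0,\infty)$ has $G_0$-mass at least $\gamma>0$, and that
\begin{equation}\label{eq:data}
\Bigl|\FF_n(t)-\FF_n(s)-\int_s^tf_0\Bigr|\le\eta\,(t-s)\qquad\text{for all }s\ge0,\ t\ge s+h .
\end{equation}
Then each of the events
\[
B^-=\{f(x)<f_0(x+3h)-4\eta\},\qquad B^+=\{f(x)>f_0(x-3h)+4\eta\},
\]
the second defined only for $x\ge3h$, has posterior probability at most
\begin{equation}\label{eq:bound}
2c_\alpha n^{\alpha+4}\gamma^{-3}\exp\Bigl(-\frac{nh\eta^2}{f_0(0)+2}\Bigr).
\end{equation}
\end{lem}

\begin{proof}
The measure $\dd\nu=\theta^{-1}\dd G$ on $(0,\infty)$ records the jumps of $f$, since $f(t)=\nu([t,\infty))$. We shall move $\nu$-mass $\eta$ from an interval $J$ to an interval $I$, chosen as follows.
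\begin{itemize}
\item On $B^-$, put $b=f_0(x+3h)-2\eta$, so that $f(x)<b-2\eta$. Let $y$ be the largest observation with $f(y)>b-\eta$, or $y=0$ if there is none. Take
\[J=[y,x+h),\qquad I=[x+2h,x+3h).\]
\item On $B^+$, put $b=f_0(x-3h)+2\eta$, so that $f(x)>b+2\eta$. Let $y$ be the smallest observation with $f(y)<b+\eta$, or $y=\infty$ if there is none. Take
\[J=[x-h,y),\qquad I=[x-3h,x-2h).\]
\end{itemize}
In both cases $0<b\le f_0(0)+2$. Monotonicity of $f$ gives $x\in J$, so each set in the partition $I$, $J$, $(I\cup J)^c$ has $G_0$-mass at least $\gamma$. It also gives $\nu(J)>\eta$, unless $y=0$.

Let $S$ and $T$ be auxiliary random variables with laws $\nu(\cdot\mid J)$ and $\nu(\cdot\mid I)$, except that $S=0$ if $y=0$. Define
\[
\varphi(t)=\eta\,\{P(T\ge t)-P(S\ge t)\},\qquad t>0 .
\]
Adding $\varphi$ to $f$ multiplies $\nu$ by $1+\eta/\nu(I)$ on $I$ and, unless $y=0$, by $1-\eta/\nu(J)>0$ on $J$. After normalisation this is a reweighting of $G$ on our partition, so
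\[
L^*(f)\ge L(f+\varphi)\big/\bigl(1+\textstyle\int\varphi\bigr)^n .
\]

Consider an observation with $\varphi(X_i)\ne0$. On $B^-$ we have $0<\varphi(X_i)\le\eta$ and $X_i>y$, whence $(f+\varphi)(X_i)\le b$. On $B^+$ we have $-\eta\le\varphi(X_i)<0$ and $X_i<y$, whence $(f+\varphi)(X_i)\ge b$. So in both cases
\[
\log\frac{f+\varphi}{f}\ge\frac{\varphi}{f+\varphi}\ge\frac{\varphi}{b}\qquad\text{at every observation.}
\]
It follows that
\[
\log\frac{L^*(f)}{L(f)}\ge\frac1b\sum_{i=1}^n\varphi(X_i)-n\int\varphi
=\frac{n\eta}{b}\,E\bigl[\FF_n(T)-\FF_n(S)-b\,(T-S)\bigr].
\]
On $B^-$ we have $T\ge S+h$ and $f_0\ge b+2\eta$ on $[S,T]$. On $B^+$ we have $S\ge T+h$ and $f_0\le b-2\eta$ on $[T,S]$. Either way, \eqref{eq:data} shows that the expression in square brackets is at least $\eta h$. Hence $\log(L^*(f)/L(f))\ge nh\eta^2/(f_0(0)+2)$.

On each event the partition depends on $f$ only through $y$, which takes at most $n+1$ values. Summing the bound of Lemma~\ref{lem:weights} over these partitions gives \eqref{eq:bound}.
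\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:move} with $h=\xi_n/3$ and $\eta=\eta_n$. Condition \eqref{eq:data} holds with high probability, because $\|\FF_n-F_0\|_\infty=O_{\PP_0}(n^{-1/2})$ and $\sqrt n\,h\eta\to\infty$. By Assumption~\ref{ass:base}, $g_0(\theta)\ge ke^{-\underline a/\theta}$ on $(0,x+1]$ for some $k>0$. So every interval of length $h$ in $[0,x+1]$ has $G_0$-mass at least $\gamma=\frac12kh\,e^{-2\underline a/h}$, and $\log(1/\gamma)\lesssim n^{2/9}$. Since $nh\eta^2\asymp n^{1/3}(\log n)^{2\beta}$, the bound \eqref{eq:bound} is eventually at most
\begin{equation}\label{eq:exp}
\exp\bigl(-c\,n^{1/3}(\log n)^{2\beta}\bigr)
\end{equation}
for some $c>0$.

If $x>0$, then $f_0(x\pm3h)=f_0(x)+O(\xi_n)$, so $|f(x)-f_0(x)|\le C\eta_n$ outside $B^-\cup B^+$. If $x=0$, we use $B^-$ at the point $0$ and $B^+$ at the point $\xi_n=3h$. Every $f\in\mathcal F_n$ outside these two events satisfies
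\[
f_0(\xi_n)-4\eta_n\le f(0)\le f(\xi_n)+M_n\xi_n\le f_0(0)+4\eta_n+M_n\xi_n ,
\]
and again $|f(0)-f_0(0)|\le C\eta_n$. Thus, with high probability, the posterior probability in the theorem is at most twice \eqref{eq:exp}. Its expectation therefore tends to zero.
\end{proof}

\begin{rem}
The proof uses no condition on the right tail of $f_0$ or $g_0$, and no smoothness of $f_0$ away from $x$. The upper bound in \eqref{eq:base} has served only to make $f(0)$ finite almost surely.
\end{rem}

\subsection{The prior conditioned on $\mathcal F_n$}\label{sec:cond}

The displayed conclusion and the proof in JMP concern $\Pi$, as above. Their statement also mentions a prior $\Pi_n$ on $\mathcal F_n$, so we show that the result holds for $\Pi_n=\Pi(\cdot\mid\mathcal F_n)$ as well.

\begin{cor}\label{cor:cond}
Theorem~\ref{thm:main} remains true with $\Pi_n$ in place of $\Pi$.
\end{cor}

We need to know that the posterior mass of $\mathcal F_n$ is not too small. This follows from the next lemma, which is proved in Appendix~\ref{app:flat}.

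\begin{lem}\label{lem:flat}
Let $\zeta=\zeta_n\lesssim n^{-2/9}$ and $\delta=\delta_n\to0$ be positive, with $n\zeta\delta^2\to\infty$. Put $\mathcal G_n=\{f\colon f(0)-f(t)\le t/n\text{ for all }t\in[0,\zeta]\}$. With high probability,
\[
\Pi\bigl(f\notin\mathcal G_n,\ f(\zeta)\ge(1-\delta)f_0(0)\mid X^n\bigr)
\le n^{-1/20}e^{3f_0(0)n\zeta\delta^2}\,\Pi(\mathcal G_n\mid X^n).
\]
\end{lem}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Apply Lemma~\ref{lem:move} at the point $\xi_n$, with $h$ and $\gamma$ as before and $\eta=\xi_n$. We still have $\sqrt n\,h\eta\to\infty$, and \eqref{eq:bound} still tends to zero. So the posterior concentrates on $\{f(\xi_n)\ge(1-K\xi_n)f_0(0)\}$ for some $K>0$. Take $\zeta=\xi_n$ and $\delta=K\xi_n$ in Lemma~\ref{lem:flat}. Since $\mathcal G_n\subset\mathcal F_n$ for large $n$, with high probability
\[
\tfrac12\le\bigl(1+e^{O(n^{1/3})}\bigr)\,\Pi(\mathcal F_n\mid X^n).
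\]
For $B\subset\mathcal F_n$ we have $\Pi_n(B\mid X^n)=\Pi(B\mid X^n)/\Pi(\mathcal F_n\mid X^n)$. The bound \eqref{eq:exp} is therefore multiplied by $e^{O(n^{1/3})}$, and still tends to zero.
\end{proof}

\subsection{Faster rates}\label{sec:fast}

Smaller values of $h$ and $\eta$ in Lemma~\ref{lem:move} lead to the rate $\eps_n=(\log n/n)^{1/3}$.

\begin{thm}\label{thm:fast}
In the setting of Theorem~\ref{thm:main}, suppose either that $x>0$, or that $x=0$ and $g_0(\theta)\ge\theta^s$ near zero for some $s>0$. Then for some $C>0$,
\[
\EE_0\Pi\bigl(|f(x)-f_0(x)|>C\eps_n\mid X^n\bigr)\to0 .
\]
\end{thm}

\begin{proof}
Take $h=\kappa\eps_n$ and $\eta=K\eps_n$, with $\kappa>0$ fixed. We use the following case of the oscillation theorem of \citet{Stute}. If $\ell_n$ is a positive multiple of $\eps_n$, the largest deviation of the uniform empirical measure from Lebesgue measure, over intervals of length at most $\ell_n$, is almost surely asymptotic to $(2\ell_n\log(1/\ell_n)/n)^{1/2}$. Taking $\ell_n=2f_0(0)h$, we see that the left side of \eqref{eq:data} is at most a constant times $\eps_n^2$ for all $h\le t-s\le2h$, with high probability. Longer intervals can be cut into such pieces, so \eqref{eq:data} holds with high probability if $K$ is large.

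Under either hypothesis we can take $\log(1/\gamma)\lesssim\log n$, while $nh\eta^2=\kappa K^2\log n$. So \eqref{eq:bound} tends to zero for $K=K(\kappa)$ large enough. This settles the case $x>0$.

For $x=0$, first use $B^-$ at the point $\eps_n$, with $\kappa=1$. The posterior concentrates on $\{f(\eps_n)\ge(1-\delta)f_0(0)\}$, where $\delta=K_1\eps_n$ for some $K_1>0$. This gives the lower bound on $f(0)$. Next choose $\kappa\le1/3$ with $9f_0(0)\kappa K_1^2<1/20$, and put $\zeta=3\kappa\eps_n$. Since $f(\zeta)\ge f(\eps_n)$, Lemma~\ref{lem:flat} shows that the posterior concentrates on $\mathcal G_n$. On $\mathcal G_n$, and outside the event $B^+$ at the point $\zeta=3h$,
\[
f(0)\le f(\zeta)+\zeta/n\le f_0(0)+(4K(\kappa)+1)\eps_n .\qedhere
\]
\end{proof}

\section{Discussion}

The earlier proof pays for approximating $f_0$ on the whole half line. This costs about $n^{1/3}$ in log likelihood, and equating that with the gain $n\eta^3$ produces the exponent $2/9$. Lemma~\ref{lem:weights} pays for three weights only, which explains both the shorter proof and the better rate.

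JMP ask whether some base measure attains the rate $n^{-1/3}$ at zero. Theorem~\ref{thm:fast} gives a positive answer up to the factor $(\log n)^{1/3}$. It covers the Gamma$(2,1)$ and Pareto mixture base measures of their simulations. We do not know whether the logarithm can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Let $A=(0,\zeta)$, $p=G(A)$ and $H=G(\cdot\mid A^c)$. Write $f=u+(1-p)f_H$, where $u$ is the contribution of $A$ to \eqref{eq:mix}. Then $u$ vanishes on $[\zeta,\infty)$ and $\int u=p$. Put $V=\int_A\theta^{-2}\dd G$. By self-similarity, $H$ is independent of $(u,p,V)$.

By \citet{Sethuraman}, $G$ has atoms of size $w_k=Y_k\prod_{j<k}(1-Y_j)$ at points $\theta_k$, where all $Y_k\sim\mathrm{Beta}(1,\alpha)$ and $\theta_k\sim G_0$ are independent. The means of $w_k^{1/10}$ decrease geometrically. Subadditivity of $v\mapsto v^{1/10}$, Markov's inequality and \eqref{eq:base} therefore give
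\begin{equation}\label{eq:V}
\Pi(V>1/n)\lesssim n^{1/10}\int_0^\zeta\theta^{-1/5}g_0(\theta)\dd\theta\lesssim n^{1/10}\zeta^{4/5}\lesssim n^{-7/90}.
\end{equation}
If $V\le1/n$, then $f\in\mathcal G_n$ and $p\le\zeta^2/n$. As $L(f)\ge(1-p)^nL(f_H)$, it follows that $\int_{\mathcal G_n}L(f)\dd\Pi\ge\frac12\int L(f_H)\dd\Pi$ for large $n$.

Put $r=1-\delta$. On $[0,\zeta]$ we have $(1-p)f_H=f(\zeta)$. So $f(\zeta)\ge rf_0(0)$ implies
\[
L(f)\le L(f_H)\,R,\qquad\text{where }R=e^{-np}\prod_{i=1}^n\Bigl(1+\frac{u(X_i)}{rf_0(0)}\Bigr).
\]
By independence, the ratio of the two posterior probabilities in the lemma is at most $2\int_{V>1/n}R\dd\Pi$.

Let $N=n\FF_n(\zeta)$ and $q=F_0(\zeta)\asymp\zeta$. For fixed $G$, the inequality $\int uf_0\le pf_0(0)$ gives
\[
\EE_0[r^NR]\le e^{-np}(1-q+rq+p)^n\le e^{-nq\delta}.
\]
By Chebyshev's inequality, the event $D=\{N\le(1+\delta)nq\}$ has high probability. On $D$ we have $r^{-N}\le\exp\{nq\delta(1+\delta)/(1-\delta)\}$. Hence, once $\delta\le1/3$,
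\[
\EE_0[\mathbf 1_DR]\le e^{3nq\delta^2}\le e^{3f_0(0)n\zeta\delta^2}.
\]
Since $7/90>1/20$, the lemma follows from \eqref{eq:V}, Fubini's theorem and Markov's inequality.\qed

\section{On the positivity of the base density}\label{app:pos}

We show that Theorem~\ref{thm:main} and Corollary~\ref{cor:cond} can fail at a point with $f_0'(x)<0$ if $g_0$ satisfies \eqref{eq:base} but is only pointwise positive. Lemmas~\ref{lem:move} and~\ref{lem:flat} remain valid for such $g_0$.

Let $f_0$ equal $1/2$ on $[0,1]$ and decrease linearly to zero on $[1,3]$. Choose a dense sequence $(t_k)$ in $[1,2]$, and put $U_k=[t_k,t_k+2^{-k}]$ and $n_k=2^{5k}$. Define
\[
g_0(\theta)\propto\theta\exp\Bigl(-\theta-\sum_kn_k^2\mathbf 1_{U_k}(\theta)\Bigr).
\]
The sum is finite outside a null set, on which we put $g_0=1$.

By Lemma~\ref{lem:move} with $x=h=1/4$ and $\eta=n^{-2/5}$, the posterior concentrates on $\{f(\xi_n)\ge f_0(0)-4n^{-2/5}\}$. Lemma~\ref{lem:flat}, with $\zeta=\xi_n$ and $n\zeta\delta^2=\log\log n$, then shows that it concentrates on $\mathcal F_n$. So if either result held at every $x\in(1,2)$, this interval would be covered by the sets
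\[
Q_m=\bigl\{x\colon\EE_0\Pi(|f(x)-f_0(x)|>m\eta_n\mid X^n)\le\tfrac14\text{ for all }n\ge m\bigr\},\qquad m\in\mathbb N .
\]
By Baire's theorem, some $Q_m$ is dense in an open interval. For infinitely many $k$ it then contains points $x<x'$ of $U_k$ with $x'-x>2^{-k-1}$.

Take $n=n_k$. By Markov's inequality, the event $B=\{f(x)-f(x')>1/n\}$ has prior probability $O(ne^{-n^2})$. By Jensen's inequality, $\int L(f)\dd\Pi\ge c^nL(f_0)$ with $c=2\int f(3)\dd\Pi>0$. Hence $\EE_0\Pi(B\mid X^n)\le c^{-n}\Pi(B)\to0$. For large $k$, some $f\notin B$ is therefore within $m\eta_n$ of $f_0$ at both $x$ and $x'$. This gives the contradiction
\[
2^{-k-3}<f_0(x)-f_0(x')\le2m\eta_n+1/n=o(2^{-k}).
\]

\begin{thebibliography}{99}

\bibitem[Chakraborty and Ghosal(2022)]{CG}
Chakraborty, M. and Ghosal, S. (2022). Rates and coverage for monotone densities using projection-posterior. \emph{Bernoulli} \textbf{28}, 1093--1119.

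\bibitem[Cover and Ordentlich(1996)]{CO}
Cover, T.~M. and Ordentlich, E. (1996). Universal portfolios with side information. \emph{IEEE Trans. Inform. Theory} \textbf{42}, 348--363.

\bibitem[Ghosal and van der Vaart(2017)]{GV}
Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Grenander(1956)]{Grenander}
Grenander, U. (1956). On the theory of mortality measurement, part II. \emph{Skand. Aktuarietidskr.} \textbf{39}, 125--153.

\bibitem[Groeneboom(1985)]{Groeneboom}
Groeneboom, P. (1985). Estimating a monotone density. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, 539--555. Wadsworth.

\bibitem[Hoffmann et~al.(2015)Hoffmann, Rousseau and Schmidt-Hieber]{HRS}
Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} \textbf{43}, 2259--2295.

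\bibitem[Jongbloed et~al.(2018)Jongbloed, van der Meulen and Pang]{JMP}
Jongbloed, G., van der Meulen, F. and Pang, L. (2018). Bayesian estimation of a decreasing density. arXiv:1801.02539.

\bibitem[Martin(2017)]{Martin}
Martin, R. (2017). Empirical priors and posterior concentration rates for a monotone density. arXiv:1706.08567.

\bibitem[Salomond(2014)]{Salomond}
Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. \emph{Electron. J. Stat.} \textbf{8}, 1380--1404.

\bibitem[Sethuraman(1994)]{Sethuraman}
Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} \textbf{4}, 639--650.

\bibitem[Stute(1982)]{Stute}
Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Ann. Probab.} \textbf{10}, 86--107.

\bibitem[Woodroofe and Sun(1993)]{WS}
Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. \emph{Statist. Sinica} \textbf{3}, 501--515.

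\end{thebibliography}

\end{document}
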